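# The Cost of Replacing an Oracle by Imperfect Instructors

Claude

*Autonomous unpublished manuscript*

***Abstract*— Virani, Phoha, and Ray compensate for noisy instructors in density estimation by a constant factor more data. This paper asks when a constant factor works for all tasks at once. The goal is to convert $N$ noisily labeled and $U$ unlabeled observations into $n$ correctly labeled ones, within a fixed total variation error. The confusion matrix is known and has full column rank. The measurement models are $r$-Hölder on the $d$-dimensional torus, their mixture is bounded away from zero, and every state has posterior probability at least $\tau$. For $\tau>0$ and $r>d/2$, the least ratio $N/n$ converges to an explicit constant. The other results assume that some state is never identified with certainty by the labels. For $\tau>0$ and $a=d/(2r)>1$, the student needs order $n^a$ observations, of which order $n^{1+(a-1)(1-1/m)}$ must be labeled. The integer $m\ge2$ comes from a linear program, so the exponent is a step function of the label noise. Both orders are attained, except possibly at a discrete set of noise levels when $r>2$. For $\tau=0$, order $n^{2+d/r}$ labels are necessary and sufficient.**

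***Index Terms*— Label noise, Le Cam deficiency, lower bounds, relative sample complexity, sensor networks.**

## I. Introduction

A new sensor can be trained with labels supplied by the sensors already in a network. Virani, Phoha, and Ray [1] compare an *intelligent student*, which corrects for the known errors of these instructors, with a *blessed student*, which receives true labels from an oracle. By equating bounds on the bias of two kernel estimators, they obtain a constant *relative sample complexity* [1, Remark 9]. This paper determines how far that comparison extends beyond one estimator and one loss.

### A. Motivation

Training data collected in the field may later be used to fit a classifier, test a model, or search for measurements that favor a rare target. These uses need not be known when the instructors are switched off. The student is prepared for all of them if it can convert its data into a sample distributed like the oracle's. Every procedure of the blessed student can then be run unchanged. It is therefore useful to know how many labels the conversion takes, and whether unlabeled data or additional instructors reduce that number.

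### B. Prior Work

Known label noise has mostly been studied one loss at a time. Unbiased corrections of the loss are developed in [2] and [3], and classification rates in [4]. Fan, Ke, and Shi [5] obtain minimax rates for demixing smooth densities. These results do not compare the noisy and clean samples over all tasks.

Such a comparison is measured by Le Cam's deficiency [6]. In one dimension, density estimation is asymptotically equivalent to Gaussian white noise above smoothness $1/2$ [7], and the equivalence fails at $1/2$ [8]. Sample amplification [9] enlarges a clean sample, and sampling correctors [10] repair a sample by using structure in its distribution. Lou, Bresler, and Pananjady [11] convert single observations between location models. Bernoulli factories [12] can remove known noise from repeated tosses of one coin, whereas a continuous measurement is never repeated.

Several tools below are borrowed. Localization by a pilot estimate is used as in [7]. Separating two experiments by a task about random bumps is in the spirit of [8]. Amplification by majority vote goes back to [13], and the recursion in Lemma 6 is that of parking on trees [14].

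### C. Contributions

Let $a=d/(2r)$. Section III-A defines a number $\nu\ge0$ from the confusion matrix. It vanishes exactly when every state has a label that identifies it with certainty. Under Assumptions 1 and 2, the cost of $n$ clean observations is as follows.

| Regime | Requirement |
|---|---|
| $\tau>0$, $r>d/2$ | $N\sim\beta^*n$, with $\beta^*$ given in (2) |
| $\tau>0$, $r\le d/2$, $\nu>0$ | $N\gtrsim n^{1+(a-1)(1-1/m)}$ and $N+U\gtrsim n^a$, where $m=1+\lceil\nu/\tau\rceil$ |
| $\tau=0$, $\nu>0$ | $N\gtrsim n^{2+d/r}$ |
| $\nu=0$ | $N\gtrsim n$ |

Each requirement is necessary and sufficient, with one exception. If $2<r<d/2$ and $\nu/\tau$ is an integer, sufficiency in the second row is proved only with $m+1$ in place of $m$.

The second row is the main result. The constant in the first row is a ratio of Fisher informations, as parametric theory would suggest. What is proved there is that it holds over the whole nonparametric class, in every dimension.

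## II. Learning Problem Formulation

The state $X\in\{1,\dots,L\}$, $L\ge2$, has prior probabilities $w_i>0$. The new sensor measures $Y$ in the unit torus $\mathbb T^d$, with density $p_i$ in state $i$. Write
$$f_i=w_ip_i,\qquad \mathbf f=(f_1,\dots,f_L)^{\mathrm T},\qquad f=\sum_i f_i .$$
The vector of labels from the $M$ instructors, which may include null values, is treated as one label $Z$ in a finite set.

*Assumption 1:* $Z$ and $Y$ are independent given $X$. The matrix $Q$ with entries $q_{zi}=P(Z=z\mid X=i)$ is known, has no zero row, and has full column rank.

The rank condition of [1] implies this one, because each instructor's confusion matrix is a linear image of $Q$.

*Assumption 2:* The unknown $\mathbf f$ ranges over the class $\mathcal F$ given by
$$\int f_i=w_i,\qquad \|f_i\|_{C^r}\le R,\qquad 1/R\le f\le R,\qquad f_i\ge\tau f .$$
The parameters $r>0$, $0\le\tau<\min_iw_i$, and $R\ge R_0(w,\tau,r,d)$ are known. The Hölder norm uses derivatives up to order $\lceil r\rceil-1$, and $R_0$ is specified in Section III-C.

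The student has $N$ copies of $(Y,Z)$ and $U$ copies of $Y$, all independent. Fix $\varepsilon\in(0,1)$. We say that $(N,U)$ *suffices for $n$* if some randomized map of these data, called a *converter*, has the following property. For every $\mathbf f\in\mathcal F$, its output is within total variation distance $\varepsilon$ of $n$ independent copies of $(Y,X)$. The student can then match, within $\varepsilon$, the risk of any procedure of the blessed student for any loss with values in $[0,1]$.

Let $N^*(n,U)$ be the least such $N$. Constants $c,C$ do not depend on $n$, $N$, $U$, or $\mathbf f$, and limits are taken as $n\to\infty$.

## III. Technical Approach

This section first extracts two numbers from the confusion matrix. It then constructs a converter and proves matching lower bounds.

### A. Relation Between Noisy and Clean Densities

A labeled observation has density $(Q\mathbf f(y))_z$. Define
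$$\nu_i=\max\{-\theta_i:\ \theta\in\mathbb R^L,\ \mathbf 1^{\mathrm T}\theta=1,\ Q\theta\ge0\},\qquad \nu=\max_i\nu_i. \tag{1}$$
Call a label $z$ *decisive* for $i$ if $q_{zi}$ is the only nonzero entry in its row.

*Lemma 3:* $Q$ has a left inverse $[\beta_{iz}]$ with $\beta_{iz}\ge-\nu_i$. Moreover, $\nu_i\ge0$, with equality if and only if some label is decisive for $i$.

*Proof:* The feasible set in (1) contains the unit vectors, so $\nu_i\ge0$. It is compact, since $Q$ maps it injectively into a simplex. Linear programming duality gives $\mathbf x\ge0$ with $Q^{\mathrm T}\mathbf x=\mathbf e_i+\nu_i\mathbf 1$. Since $Q^{\mathrm T}\mathbf 1=\mathbf 1$, we may take $\beta_{iz}=x_z-\nu_i$.

If $\nu_i=0$, every $z$ with $x_zq_{zi}>0$ is decisive for $i$, and such a $z$ exists. Conversely, a decisive label turns $(Q\theta)_z\ge0$ into $\theta_i\ge0$. ■

The second number is
$$\beta^*=\sup_{\eta}\ \sup_{v\ne0}\ \frac{\sum_i v_i^2/\eta_i}{\sum_z (Qv)_z^2/(Q\eta)_z}, \tag{2}$$
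where $\eta$ ranges over probability vectors with all entries greater than $\tau$. The ratio is at least one by the Cauchy–Schwarz inequality, and $\beta^*<\infty$ when $\tau>0$. Adding $t\eta$ to a vector $v$ with $\mathbf 1^{\mathrm T}v=0$ adds $t^2$ to both numerator and denominator. Hence the supremum may be restricted to such $v$.

For a bounded kernel $K$ on $\mathcal B=[-1,1]^d$, write $K_hg(y)=\int K(x)g(y+hx)\,dx$. Say that $K$ has *order $r$* if it integrates to one and its moments of degrees in $[1,r)$ vanish. Then $\|K_hf_i-f_i\|_\infty\le Ch^r$.

As in [1], the left inverse gives a density estimate. From $N_1$ labeled observations and a kernel of order $r$, form the *pilot*
$$\bar f_i(y)=\frac1{N_1h_1^d}\sum_{t=1}^{N_1}\beta_{iZ_t}K\Big(\frac{Y_t-y}{h_1}\Big),\qquad h_1=N_1^{-1/(2r+d)},$$
and put $\bar f=\sum_i\bar f_i$. The mean of $\bar f_i$ is $K_{h_1}f_i$, so Rosenthal's inequality gives
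$$\sup_y\ \mathbb E|\bar f_i(y)-f_i(y)|^p\le C_pN_1^{-pr/(2r+d)},\qquad p\ge1. \tag{3}$$

### B. Conversion by Coincidence Tests

The converter proposes pairs $(y,i)$ and tries to accept them with probability proportional to $f_i(y)$. The weights $\beta_{iz}$ cannot serve as probabilities, because some are negative. Shifting them upward dilutes the signal by a factor $m$. Requiring $m$ nearby labeled observations restores it, since $(1+x/m)^m=1+x+O(x^2)$. The shift also introduces an unwanted dependence on $f$, which unlabeled data can cancel.

In this part, $\tau>0$ and $r\le d/2$. The integer $m\ge2$ satisfies
$$(m-1)\tau>\nu,\qquad\text{or}\qquad (m-1)\tau=\nu\ \text{ and }\ r\le2. \tag{4}$$

*Lemma 4:* There are a kernel $K$ of order $r$, a probability density $A$ on $\mathcal B$ bounded away from zero and infinity, a number $\tau'\in(0,\tau]$, and a power of two $h_*\le1/4$ with the following properties.

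1. $(m-1)\tau'A+\beta_{iz}K\ge0$ for all $i,z$.
2. For $b\le h_*$, the pair $(A_bf(y),K_bf_i(y))$ lies in the convex set
$$\mathcal C=\{(u,u'):\ 1/R\le u\le R,\ \ \tau'u\le u'\le2R\}.$$

*Proof:* Let $K^0$ be the uniform density on $\mathcal B$. If $r\le2$, take $K=A=K^0$ and $\tau'=\tau$.

Otherwise choose $\nu/(m-1)<\tau'<\tau$. Let $\ell=\lceil r\rceil$, let $b_j=j/\ell$ for $1\le j\le\ell$, and let $b_0>0$ be small. Let $c_0,\dots,c_\ell$ be the Lagrange weights that evaluate a polynomial of degree at most $\ell$ at zero from its values at the $b_j$. Then $K=\sum_jc_jb_j^{-d}K^0(\cdot/b_j)$ has order $r$.

As $b_0\to0$, we have $c_0\to1$ and $c_j\to0$ for $j\ge1$. Thus $\int K_+\to1$ and $\int K_-\to0$. For small $b_0$, the function
$$\frac{\nu K_++\max_{i,z}|\beta_{iz}|\,K_-}{(m-1)\tau'}$$
has integral less than one. Adding a positive constant on $\mathcal B$ gives a density $A$ satisfying property 1. Property 2 holds for small $h_*$, since $A_bf\to f$ and $K_bf_i\to f_i$ uniformly over $\mathcal F$. ■

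Consider a proposal $(y,i)$ and a scale $b\le h_*$. Let $(u,u')$ be the Euclidean projection of $(A_b\bar f(y),K_b\bar f_i(y))$ onto $\mathcal C$, and put
$$g(x,z)=\frac{(m-1)A(x)}{u}+\frac{\beta_{iz}K(x)}{u'} .$$
By Lemma 4, $0\le g\le G$ for a constant $G$. Set $\Lambda=(m-1)R\sup A$, and let $0<\lambda\le(m-1)\inf A/(mR)$.

The test uses $m$ labeled batches with independent Poisson sizes of mean $\lambda b^{-d}$. It also uses a *veto batch* of Poisson size with mean $\Lambda b^{-d}$, for which no labels are needed. Only observations in the window $y+b\mathcal B$ are read. The proposal is accepted if all three conditions below hold, with independent coins throughout.

1. Each labeled batch has exactly one observation $(y+bx,z)$ in the window, and a coin of probability $g(x,z)/G$ succeeds.
2. There is no veto. Each observation $y+bx$ of the veto batch in the window vetoes with probability $[(m-1)A(x)/u-m\lambda]/\Lambda$.
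3. A final coin of probability $u'/(2R)$ succeeds.

*Lemma 5:* Given the pilot, the acceptance probability is $c_*\lambda^m(f_i(y)+e)$. Here $c_*>0$ is a constant, and the error satisfies
$$\mathbb E e^2\le C\big(b^{2r}+N_1^{-2/(1+a)}\big).$$

*Proof:* Put
$$\Phi=\int_{\mathcal B}f(y+bx)\,dx,\qquad \alpha=(m-1)\Big(\frac{A_bf(y)}u-1\Big),\qquad \xi=\frac{K_bf_i(y)}{u'}-1 .$$
Each labeled batch passes with probability $e^{-\lambda\Phi}\lambda(m+\alpha+\xi)/G$. There is no veto with probability $\exp(m\lambda\Phi-(m-1)-\alpha)$. The terms in $\Phi$ cancel, so the acceptance probability is
$$c_*\lambda^m\,u'\Big(1+\frac{\alpha+\xi}{m}\Big)^me^{-\alpha},\qquad c_*=\frac{(m/G)^me^{1-m}}{2R}.$$
Since $\alpha$ and $\xi$ are bounded, the factor after $c_*\lambda^m$ equals
$$u'(1+\xi)+O(\alpha^2+\xi^2)=f_i(y)+O(b^r+\alpha^2+\xi^2).$$
Projection onto $\mathcal C$ does not increase the distance to the true pair. Minkowski's inequality and (3) therefore give $\mathbb E(\alpha^4+\xi^4)\le CN_1^{-4r/(2r+d)}=CN_1^{-2/(1+a)}$. ■

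The tests must read disjoint data in order to be independent. To arrange this, crowded proposals are moved to coarser scales, where the batches are cheaper.

Let $h<h_*$ be a power of two and let $B=2^{d+2}$. Draw the proposals from a Poisson process on $\mathbb T^d\times\{1,\dots,L\}$ of constant intensity $h^{-d}/(BL)$. Each dyadic cube of side $h$ receives the proposals located in it. A cube that receives proposals keeps one and passes the rest to its parent, up to side $h_*$. The scale $b_j$ of proposal $j$ is the side of the cube that keeps it.

*Lemma 6:* All proposals are kept with probability $1-O(h)$. The kept proposals satisfy $\mathbb E\sum_jb_j^{2r}\le Ch^{2r-d}$.

*Proof:* Let $O_l$ be the number passed on by a cube of side $2^lh$, and let $x_l=\mathbb EB^{O_l}-1$. For integers $s\ge0$,
$$B^{(s-1)_+}-1\le(B^s-1)/B .$$
Hence $x_0\le(e-1)/B\le2^{-d}$. By independence of the children and induction,
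$$x_l\le\frac{(1+x_{l-1})^{2^d}-1}{B}\le\frac{2^{d+1}x_{l-1}}{B}=\frac{x_{l-1}}2 .$$
Thus $\mathbb EO_l\le x_l\le2^{-l}$. The number of top cubes is constant, which gives the first claim.

The expected number of proposals reaching level $l+1$ is at most $(2^lh)^{-d}2^{-l}$, and at most $h^{-d}$ are kept at level zero. Summing over levels and using $2r\le d$ gives the second claim. ■

At each scale, color the cubes by their coordinates modulo four. Give every combination of scale and color its own $m+1$ batches. Windows belonging to different cubes of one color are disjoint. The tests are therefore independent, given the proposals and the pilot.

The converter outputs $n$ accepted proposals, chosen and ordered at random. Its output is arbitrary if a proposal is not kept, if the data run out, or if fewer than $n$ proposals are accepted.

### C. Analysis

The lower bounds share one base model. Fix small disjoint cubes $S,S'$ and a smooth function $\chi$ with
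$$\int\chi=0,\qquad \chi=1\text{ on }S,\qquad \chi=0\text{ on }S',\qquad -\tfrac12(\min_iw_i-\tau)\le\chi\le1 .$$
Set $R_0=2+\|\chi\|_{C^r}$. For a probability vector $\eta$ with entries at least $\tau$, let $\mathbf f^0=w+\chi(\eta-w)$. This model lies in $\mathcal F$ and has uniform marginal density. It equals $\eta$ on $S$ and $w$ on $S'$.

*Lemma 7:* For every $r$, $\tau$, and sequence $U=U_n$, we have $\liminf N^*(n,U)/n\ge\beta^*$.

*Proof:* Suppose that $N=\lfloor\beta n\rfloor$ suffices along a subsequence, where $0<\beta<\beta^*$. Choose $\eta$ and $v$ in (2), with $\mathbf 1^{\mathrm T}v=0$, whose numerator $J$ and denominator $\tilde J$ satisfy $\beta<\beta'<J/\tilde J$ for some $\beta'$.

Take smooth orthonormal functions $\varphi_1,\dots,\varphi_k$ of mean zero supported in $S$. For small $t\in\mathbb R^k$, the model $\mathbf f^0+v\sum_jt_j\varphi_j$ lies in $\mathcal F$. The law of the unlabeled data does not depend on $t$. The clean and noisy Fisher informations at zero are $JI_k$ and $\tilde JI_k$.

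From a clean sample, estimate $t_j$ by the sample mean $\hat t_j$ of $\varphi_j(Y)v_X/(J\eta_X)$. For $t=u/\sqrt N$, the variable $N|\hat t-t|^2$ converges in law to $(\beta/J)\chi_k^2$. For large $k$, it therefore exceeds $k\beta'/J$ with limiting probability near zero. If $\hat t$ is computed from the converter's output, this probability grows by at most $\varepsilon$.

By Theorem 15 in the Appendix, its worst case over $u$ is asymptotically at least $P(\chi_k^2>k\beta'\tilde J/J)$. This tends to one as $k\to\infty$, a contradiction. ■

For the other bounds, divide $S$ into $k$ cubic cells of side $h$. Let $\psi_j$ be a rescaled copy, supported in cell $j$, of a fixed smooth bump with values in $[0,1]$. The bump equals one on the concentric half-size cube, called the *core*. Let $\zeta$ be a smooth probability density supported in $S'$.

For a vector $v$ and independent, identically distributed $\sigma_j\in\{0,1,2\}$, put
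$$\mathbf f^\sigma=\mathbf f^0+\delta v\Big(\Psi-\zeta\int\Psi\Big),\qquad \Psi=\sum_j\sigma_j\psi_j,\qquad \delta=c_1h^r. \tag{5}$$
The constant $c_1>0$ is chosen so that the perturbation has Hölder norm at most one. If all $\eta_i>\tau$, then $\mathbf f^\sigma\in\mathcal F$ for small $h$. We always have $Q\eta>0$ below.

Let $\mathbf g^\sigma$ be (5) with $\int\Psi$ replaced by its expectation. The *reference data* are independent Poisson processes of labeled and unlabeled observations, with intensities $2NQ\mathbf g^\sigma$ and $2U\mathbf 1^{\mathrm T}\mathbf g^\sigma$. Run a converter on $N$ and $U$ randomly chosen points of these processes, with arbitrary output if there are too few.

Let $\mathbb P$ be the joint law of $\sigma$ and this output. Let $\mathbb P_o$ be the joint law of $\sigma$ and $n$ clean observations from $\mathbf f^\sigma$. Extra data can be discarded, so in lower bounds we may increase $N$ and $U$ and assume that both tend to infinity.

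*Lemma 8:* If the converter has error at most $\varepsilon$ and all $\mathbf f^\sigma$ lie in $\mathcal F$, then
$$\mathrm{TV}(\mathbb P,\mathbb P_o)\le\varepsilon+o(1)+C\sqrt{(N+|\mathbf 1^{\mathrm T}v|U)\,\delta^2h^d}. \tag{6}$$
Given the reference data and the output, the $\sigma_j$ are independent. The likelihood of $\sigma_j=s$ is proportional to
$$\ell_j(s)=e^{-2(N+U)s\delta\,\mathbf 1^{\mathrm T}v\int\psi_j}\prod_{(y,z)}\Big(1+s\delta\psi_j(y)\frac{(Qv)_z}{(Q\eta)_z}\Big)\prod_y\big(1+s\delta\psi_j(y)\mathbf 1^{\mathrm T}v\big). \tag{7}$$
The products run over the labeled and unlabeled points in cell $j$, respectively.

*Proof:* With $\mathbf f^\sigma$ in place of $\mathbf g^\sigma$, the processes contain enough points with probability $1-o(1)$. The distance is then at most $\varepsilon+o(1)$.

The Kullback–Leibler divergence between Poisson processes with intensities $\lambda_1,\lambda_2$ is at most $\int(\lambda_1-\lambda_2)^2/\lambda_2$. Here the intensities differ only on $S'$, where $Qw>0$, and $\operatorname{Var}\int\Psi\le Ch^d$. Pinsker's inequality gives (6).

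The reference data depend on $\sigma_j$ only through cell $j$, and the converter has no other access to $\sigma$. This gives the independence and (7). ■

A clean observation of state 1 in a core multiplies the odds of $\sigma_j=1$ against $\sigma_j=0$ by $1+\kappa\delta$, where $\kappa=v_1/\eta_1$. The next lemma shows that a converter fails if too few cells offer it evidence of that strength.

*Lemma 9:* Suppose $a>1$, all $\eta_i>\tau$, and the $\sigma_j$ are uniform on $\{0,1\}$. Fix $\Gamma\ge1$, and choose $h$ so that $\Gamma\le n\delta^2\le2\Gamma$. Suppose that a constant $0\le\kappa_0<\kappa$ and nonnegative functions $e_j$ of the reference data satisfy
$$\log\ell_j(1)\le\delta(\kappa_0+e_j),\qquad \mathbb E\sum_je_j^2\le n/\Gamma .$$
Then $\mathrm{TV}(\mathbb P,\mathbb P_o)\ge1-C/\sqrt\Gamma$ for large $n$, where $C$ does not depend on $\Gamma$.

*Proof:* Let $D_j$ count the pairs in the sample that have state 1 and lie in core $j$. Let $\mu$ be the total volume of the cores, which does not depend on $h$. Define
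$$W=\sum_jD_j\Big(\sigma_j-\frac12-\frac{\delta\kappa_0}4\Big),\qquad V=\sum_jD_j^2 .$$
With $c_2=\mu\eta_1(\kappa-\kappa_0)/10$, consider the event $\mathcal E=\{W\ge c_2n\delta,\ V\le\sqrt\Gamma\,n\}$.

Under $\mathbb P_o$,
$$\mathbb E[W\mid\sigma]=\frac{n\mu\eta_1}{k}\sum_j(1+\kappa\delta\sigma_j)\Big(\sigma_j-\frac12-\frac{\delta\kappa_0}4\Big).$$
Hence $\mathbb EW=n\mu\eta_1[\delta(\kappa-\kappa_0)/4+O(\delta^2)]\ge2c_2n\delta$.

Given $\sigma$, the variable $W$ is a sum of $n$ independent terms bounded by one. Two given observations share a core with probability $O(1/k)$. Thus both $\operatorname{Var}W$ and $\mathbb EV$ are at most $n+Cn^2/k$. This is at most $2n$ for large $n$, since $k\asymp n^a$. The inequalities of Chebyshev and Markov give
$$\mathbb P_o(\mathcal E)\ge1-\frac{2}{c_2^2\Gamma}-\frac2{\sqrt\Gamma}.$$

Under $\mathbb P$, condition on the reference data and the output. The logistic function is increasing and $1/4$-Lipschitz, so $\sigma_j$ has conditional mean at most $1/2+\delta(\kappa_0+e_j)/4$. Therefore $W$ has conditional mean at most $\delta(V\sum_je_j^2)^{1/2}$ and conditional variance at most $V$. The conditional mean of $W_+^2$ is then at most $V(1+\delta^2\sum_je_j^2)$. It follows that
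$$\mathbb P(\mathcal E)\le\frac{\sqrt\Gamma\,n\,(1+\delta^2n/\Gamma)}{(c_2n\delta)^2}\le\frac3{c_2^2\sqrt\Gamma}.\qquad ■$$

*Theorem 10 (Main Result):* Let Assumptions 1 and 2 hold with $\tau>0$, $\nu>0$, and $a=d/(2r)\ge1$. Put $m=1+\lceil\nu/\tau\rceil$. There are $c,C>0$ such that the following hold for all large $n$.

1. If $N\le c\,n^{1+(a-1)(1-1/m)}$ or $N+U\le c\,n^a$, then $(N,U)$ does not suffice for $n$.
2. If $N\ge C\,n^{1+(a-1)(1-1/m)}$ and $N+U\ge C\,n^a$, then $(N,U)$ suffices for $n$. When $2<r<d/2$ and $\nu/\tau$ is an integer, this part is asserted with $m+1$ in place of $m$.

*Proof of part 1:* For $a=1$, use Lemma 7. Let $a>1$. Number the states so that $\nu_1=\nu$, and let $\theta$ attain this maximum in (1). Since $\nu/\tau>m-2$, there is a probability vector $\eta$ with all entries greater than $\tau$ and with $\nu/\eta_1>m-2$.

In each case below, first choose $\Gamma$ so large that the bound of Lemma 9 exceeds $\varepsilon$. Then choose $c$ small.

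*Too few labels.* Let $N=\lfloor cn^{1+(a-1)(1-1/m)}\rfloor$ and $v=\eta-\theta$. Then
$$\mathbf 1^{\mathrm T}v=0,\qquad Qv\le Q\eta,\qquad \kappa=1+\nu/\eta_1>m-1 .$$
By (7), $\log\ell_j(1)\le\delta N_j$, where $N_j$ is the number of labeled points in cell $j$. Take $\kappa_0=m-1$ and $e_j=(N_j-m+1)_+$. The variable $N_j$ is Poisson with mean $2Nh^d\to0$. Hence, for small $c$,
$$\mathbb E\sum_je_j^2\le Ch^{-d}(Nh^d)^m\le C_\Gamma c^mn\le n/\Gamma .$$

*Too few observations.* Let $N=U=\lfloor cn^a\rfloor$ and $v=-\theta$. Then
$$\mathbf 1^{\mathrm T}v=-1,\qquad Qv\le0,\qquad \kappa=\nu/\eta_1>0 .$$
Both products in (7) are at most one. Thus $\log\ell_j(1)\le2(N+U)h^d\delta\le\kappa\delta/2$ for small $c$. Take $\kappa_0=\kappa/2$ and $e_j=0$.

In both cases the last term of (6) tends to zero, so Lemma 9 contradicts Lemma 8.

*Proof of part 2:* If (4) fails, increase $m$ by one. This changes the exponent only in the stated exceptional case. Fix a small $\gamma>0$. Run the converter of Section III-B with
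$$\tfrac12\gamma n^{-1/(2r)}<h\le\gamma n^{-1/(2r)},\qquad N_1=\lceil\gamma^{-1}n^{(1+a)/2}\rceil,\qquad \frac{c_*\lambda^mh^{-d}}{BL}=2n .$$
Since $nh^d\le\gamma^d$, the value of $\lambda$ is admissible for small $\gamma$.

Compare it with an ideal converter that accepts $(y,i)$ with probability exactly $c_*\lambda^mf_i(y)$. The proposals accepted by the ideal converter form a Poisson process of intensity $2nf_i(y)$. Its output is therefore within $o(1)$ of a clean sample.

The ideal acceptance probabilities $\pi_j^*$ lie between $c_*\lambda^m\tau/R$ and $1/2$. Given the proposals and the pilot, the divergence between the actual and ideal decisions is at most $\sum_j2(\pi_j-\pi_j^*)^2/\pi_j^*$, where $\pi_j$ are the actual probabilities. By Lemmas 5 and 6, its expectation is at most
$$C\lambda^mh^{-d}\big(h^{2r}+N_1^{-2/(1+a)}\big)\le C\big(\gamma^{2r}+\gamma^{2/(1+a)}\big).$$
Here $C$ does not depend on $\gamma$. Pinsker's inequality makes the resulting error less than $\varepsilon/2$ for small $\gamma$.

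The mean batch sizes decrease geometrically with the scale. The labeled batches therefore have total mean size $O(\lambda h^{-d})=O(n^{1+(a-1)(1-1/m)})$. The pilot is no larger in order, because $m\ge2$. The veto batches have total mean size $O(n^a)$, and they may be drawn from either kind of data. For large $C$, the data run out with probability $o(1)$. ■

*Remark 11 (Decisive Labels):* Suppose $\nu=0$. Choose a decisive label $z_i$ for each state, and let $q=\min_iq_{z_ii}$. Retain an observation labeled $z_i$ with probability $q/q_{z_ii}$, and assign it state $i$. Discard all other observations. The retained pairs are exactly clean and occur at rate $q$. Together with Lemma 7, this gives $N^*\asymp n$ for all $r$ and $\tau$.

### D. Smooth Measurement Models

Above smoothness $d/2$, the relative sample complexity can be found exactly.

*Theorem 12:* Let Assumptions 1 and 2 hold with $\tau>0$ and $r>d/2$. Then $N^*(n,U)/n\to\beta^*$ for every sequence $U=U_n$.

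*Proof:* Lemma 7 gives the lower bound. For the upper bound, fix $\beta'>\beta^*$ and $\gamma\in(0,1)$. No unlabeled data are used.

*Step 1: Localization.* Partition the torus into cubes of side $h\asymp n^{-\upsilon}$, where $1/(2r)<\upsilon<1/d$. Let $\Pi$ be the $L^2$ projection onto polynomials of degree less than $r$ on each cube. It preserves the mass of each cube, and $\|\Pi f_i-f_i\|_\infty\le Ch^r$. Since $f_i\ge\tau/R$, replacing $\mathbf f$ by $\Pi\mathbf f$ changes the law of $O(n)$ observations by $O(\sqrt n\,h^r)=o(1)$.

Spend $\lceil n/\log n\rceil$ observations on the pilot, and make this replacement for the others and for the target. We have $\|\Pi g\|_\infty\le Ch^{-d/p}\|g\|_p$ and $r/(2r+d)>1/4$. Thus (3), with $p$ large, gives $\|\Pi\bar f_i-\Pi f_i\|_\infty=o(n^{-1/4})$ with probability $1-o(1)$. Condition on such a pilot.

Rescale a cube to unit size, and normalize $\Pi\bar{\mathbf f}$ on it to a joint density $\mathbf g$. The true conditional density in that cube is $\mathbf g+\sum_l\Delta_l\mathbf a_l$, with $|\Delta|=o(n^{-1/4})$. Here the $\mathbf a_l$ are a fixed basis of the vector polynomials of degree less than $r$ with total integral zero.

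Relative to $\Delta=0$, a clean observation has likelihood ratio $1+\Delta\cdot s$, and a noisy one has likelihood ratio $1+\Delta\cdot\tilde s$. The scores $s,\tilde s$ are known, uniformly bounded, and centered under $\Delta=0$. The posterior probabilities of $\mathbf g$ are at least $\tau-o(1)$. By (2) and continuity, the score covariances therefore satisfy $cI\preceq J\preceq\beta'\tilde J$.

*Step 2: An efficient approximate block.* Work under $\Delta=0$. Let $\omega$ be a block of $t$ clean observations with score sum $T$. Let $\tilde T$ be the score sum of $t'=\lceil\beta't\rceil$ noisy observations.

Take independent centered Gaussian vectors $G_1,G_2$ with covariances $tJ$ and $t'\tilde J-tJ$. Using Theorem 16, couple $\omega$ with $G_1$, independently of $G_2$. Then couple the noisy block with $G_1+G_2$. The mean squares of $T-G_1$ and $\tilde T-G_1-G_2$ are $O(\log^2t)$, and $\mathbb E[G_2\mid\omega]=0$. For a large constant $t\ge1/\gamma$, the centered vector $\Xi=T-\mathbb E[\tilde T\mid\omega]$ therefore satisfies $\mathbb E|\Xi|^2\le\gamma^2t$.

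The first routine reads a noisy block and draws $\omega$ from its conditional law in this coupling. Under $\Delta$, its output has likelihood ratio
$$\mathbb E\Big[\prod_{j\le t'}(1+\Delta\cdot\tilde s_j)\,\Big|\,\omega\Big]=1+\Delta\cdot(T-\Xi)+O(|\Delta|^2).$$

*Step 3: A correcting block.* Let $H(\omega)=T+(1-\gamma)\Xi/\gamma$. This vector is bounded and centered. It satisfies $\mathbb E|H|^2\le Ct$, with $C$ independent of $\gamma$ and $t$.

For a unit vector $u$, read one noisy observation and toss a coin of probability $1/2+c\,u^{\mathrm T}\tilde J^{-1}\tilde s$. Overall, this coin succeeds with probability $1/2+c\,u\cdot\Delta$. A majority of an odd number $j$ of such coins multiplies the derivative at $\Delta=0$ by
$$j\binom{j-1}{(j-1)/2}2^{1-j}\asymp\sqrt j .$$
Take $u$ parallel to $H$, choose $j\le C(1+|H|^2)$ large enough, and mix the majority with a fair coin. The result is a coin of probability $(1+\Delta\cdot H)/2+O(|\Delta|^2)$.

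The second routine proposes blocks $\omega$ from the law at $\Delta=0$ until this coin succeeds. Its output has likelihood ratio $1+\Delta\cdot H+O(|\Delta|^2)$. Its cost has an exponential tail and mean at most $Ct$, with $C$ independent of $\gamma$ and $t$.

*Step 4: Assembly.* Use the second routine with probability $\gamma$, and otherwise use the first. Since $(1-\gamma)(T-\Xi)+\gamma H=T$, the resulting likelihood ratio agrees with that of a clean block up to a uniform $O(|\Delta|^2)$. The divergence is $O(|\Delta|^4)=o(1/n)$ per block. The mean cost is at most $(\beta'+C\gamma)t$.

Take $\lceil(\beta'+(C+1)\gamma)n\rceil$ observations and condition on their cubes. Within each cube, produce successive blocks from fresh observations. For $j\le n$, let the $j$th output be the next unused pair produced in the cube of the $j$th observation.

The output cubes have the correct law, and the total divergence is $o(1)$. Because $nh^d$ grows polynomially, Bernstein's inequality and a union bound show that some cube runs out of data only with probability $o(1)$. Let $\gamma\downarrow0$ and $\beta'\downarrow\beta^*$. ■

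### E. Models Without Guaranteed Overlap

*Theorem 13:* Let Assumptions 1 and 2 hold with $\tau=0$ and $\nu>0$. For every $r>0$, we have $N^*(n,U)\asymp n^{2+d/r}$, uniformly in $U$.

*Proof:* For the upper bound, compute the pilot from all $N$ labeled observations. Clip it at zero and normalize it, as in [1, (9)]. This at most doubles its $L^1$ error. By (3), a sample of size $n$ from the result has error at most $CnN^{-r/(2r+d)}$.

For the lower bound, let state 1 have no decisive label. Let $\eta$ be uniform on the other states, so that $Q\eta>0$, and take $v=\mathbf e_1-\eta$. The models (5) lie in $\mathcal F$ for small $h$, and $f_1^\sigma=\delta\Psi$ on $S$.

For a small $\alpha$, let $\sigma_j$ equal $1$ with probability $\alpha$, equal $2$ with probability $\alpha^{3/2}$, and equal $0$ otherwise. Choose $h$ with $\Gamma\le n\delta\le2\Gamma$, and let $N=\lfloor cn^{2+d/r}\rfloor$. Then $N\delta^2h^d\le C_\Gamma c$.

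Let $\mathcal E$ be the event that the sample has a pair of state 1 in $S$, and that the first such pair lies in a cell with $\sigma_j=1$. Under $\mathbb P_o$, each pair is of this kind with conditional probability $\delta\int\Psi$, and its cell is drawn proportionally to $\sigma_j$. The law of large numbers gives, for a fixed $c_3>0$,
$$\liminf\mathbb P_o(\mathcal E)\ge\frac{1-e^{-c_3\alpha\Gamma}}{1+2\sqrt\alpha}.$$

In the reference data, $Nh^d\asymp n^2$. Hence every cell has at most $4Nh^d$ labeled points with probability $1-o(1)$. On this event, apply the identity $(1+x)^2/(1+2x)=1+x^2/(1+2x)$ to (7). For small $c$, it gives
$$\frac{\ell_j(1)^2}{\ell_j(0)\ell_j(2)}\le\exp(CN\delta^2h^d)\le2 .$$
By the arithmetic–geometric mean inequality, the posterior probability of $\sigma_j=1$ in every cell is at most
$$\frac{\alpha\,\ell_j(1)}{\tfrac12\ell_j(0)+\alpha^{3/2}\ell_j(2)}\le\alpha^{1/4}.$$
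Thus $\mathbb P(\mathcal E)\le\alpha^{1/4}+o(1)$. Choosing $\alpha$ small, then $\Gamma$ large, and then $c$ small contradicts (6). ■

*Remark 14 (Scope of the Lower Bounds):* Theorems 10 and 13 do not say that label noise worsens the rate of density estimation. They exhibit other tasks, given by the events $\mathcal E$, for which no constant factor compensates.

## IV. Example and Discussion

Consider two equally likely states and $M$ conditionally independent instructors, each with error probability $\rho\in(0,1/2)$. The binding constraint in (1) comes from a unanimous label, so
$$\nu=\frac{\rho^M}{(1-\rho)^M-\rho^M}.$$
For one instructor and $\tau>0$,
$$\beta^*=1+\frac{\rho(1-\rho)}{(1-2\rho)^2\tau(1-\tau)} .$$
When $r<d/2$, the label exponent jumps as $\rho$ crosses $j\tau/(1+2j\tau)$ for $j=1,2,\dots$. It is constant between these values.

The table evaluates the theorems for $\rho=0.1$, $\tau=0.05$, and $d=6$. Its last column presumes the order $n^3$ total observations required by Theorem 10.

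| $M$ | $\nu$ | $m$ | Labels for $r=4$ | Labels for $r=1$ |
|---|---|---|---|---|
| 1 | 0.125 | 4 | about $3.96n$ | order $n^{5/2}$ |
| 2 | 0.0125 | 2 | about $1.54n$ | order $n^2$ |

The simulation in [1] finds little gain from averaging the estimates of two instructors. Here the labels are used jointly, and the second instructor lowers the exponent. No fixed number of further instructors of this kind lowers it again, because $\nu$ remains positive. By contrast, an instructor that answers only one percent of the time in each state, but never errs, costs only a constant factor.

## V. Summary and Conclusion

A constant relative sample complexity holds for all bounded-loss tasks in exactly two situations within the model studied here. Either every state has a decisive label, or the states overlap and $r\ge d/2$. With overlap and lower smoothness, the label exponent is governed by the least negativity of a left inverse of the confusion matrix.

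The following topics remain open.

1. *Exceptional Noise Levels:* For $2<r<d/2$ and positive integer $\nu/\tau$, the exponent is only located between two adjacent steps.
2. *Critical Smoothness:* At $r=d/2$ and $\tau>0$, the cost is linear, but its constant is not determined.
3. *Sequential Operation:* The converters store their data. It is not known what a recursive student with limited memory can achieve.

## Appendix

Two published results used above are stated here.

*Theorem 15 [15, Th. 8.11]:* Let a model indexed by $t\in\mathbb R^k$ be differentiable in quadratic mean at zero, with nonsingular Fisher information $I$. Let $\ell\ge0$ have convex, symmetric sublevel sets. For any possibly randomized estimators $\hat t_N$ based on $N$ independent observations,
$$\sup_{\mathcal H\text{ finite}}\ \liminf_{N\to\infty}\ \max_{u\in\mathcal H}\ \mathbb E_{u/\sqrt N}\,\ell(\sqrt N\hat t_N-u)\ \ge\ \int\ell\,d\mathcal N(0,I^{-1}).$$

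*Theorem 16 [16]:* Let $s_1,\dots,s_t$ be independent, identically distributed, centered vectors in $\mathbb R^D$ with $|s_j|\le b$. Their sum can be coupled with a centered Gaussian vector of the same covariance so that the root mean square distance is at most $5\sqrt D\,b(1+\log t)$.

## References

[1] N. Virani, S. Phoha, and A. Ray, "Learning from multiple imperfect instructors in sensor networks," *IEEE Trans. Neural Netw. Learn. Syst.*, 2018, doi: 10.1109/TNNLS.2018.2791898.

[2] N. Natarajan, I. S. Dhillon, P. K. Ravikumar, and A. Tewari, "Learning with noisy labels," in *Proc. Adv. Neural Inf. Process. Syst.*, 2013.

[3] B. van Rooyen and R. C. Williamson, "A theory of learning with corrupted labels," *J. Mach. Learn. Res.*, vol. 18, 2018.

[4] T. I. Cannings, Y. Fan, and R. J. Samworth, "Classification with imperfect training labels," *Biometrika*, vol. 107, 2020.

[5] J. Fan, Z. T. Ke, and Z. Shi, "Optimal demixing of nonparametric densities," arXiv:2603.27457, 2026.

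[6] L. Le Cam, "Sufficiency and approximate sufficiency," *Ann. Math. Statist.*, vol. 35, 1964.

[7] M. Nussbaum, "Asymptotic equivalence of density estimation and Gaussian white noise," *Ann. Statist.*, vol. 24, 1996.

[8] L. D. Brown and C.-H. Zhang, "Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2," *Ann. Statist.*, vol. 26, 1998.

[9] B. Axelrod, S. Garg, Y. Han, V. Sharan, and G. Valiant, "On the statistical complexity of sample amplification," arXiv:2201.04315, 2022.

[10] C. L. Canonne, T. Gouleakis, and R. Rubinfeld, "Sampling correctors," *SIAM J. Comput.*, vol. 47, 2018.

[11] M. Lou, G. Bresler, and A. Pananjady, "Computationally efficient reductions between some statistical models," arXiv:2402.07717, 2024.

[12] M. S. Keane and G. L. O'Brien, "A Bernoulli factory," *ACM Trans. Model. Comput. Simul.*, vol. 4, 1994.

[13] J. von Neumann, "Probabilistic logics and the synthesis of reliable organisms from unreliable components," in *Automata Studies*. Princeton Univ. Press, 1956.

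[14] C. Goldschmidt and M. Przykucki, "Parking on a random tree," *Combin. Probab. Comput.*, vol. 28, 2019.

[15] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge Univ. Press, 1998.

[16] A. Zhai, "A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate," *Probab. Theory Related Fields*, vol. 170, 2018.
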